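# On the number of rank reversals caused by adding tournaments

Claude

*Autonomous unpublished manuscript*

**Abstract.** A consistent ranking method reverses the order of two objects at most once while copies of one generalized tournament are added to another. The paper determines how far this bound must be relaxed if the strength of the opponents counts. For every $n\ge5$, two tournaments on $n$ objects are constructed such that each of the first $n-1$ copies reverses the same pair under every self-consistent method. Least squares and generalized row sum with a fixed parameter never produce more than $n-1$ reversals, so the bound is exact and these methods are optimal. Maximum likelihood is also self-consistent, but its worst case is $n^{\Theta(n)}$. The worst case is $n-1$ for fair bets, even on round-robin tournaments, and $2n-2$ for Copeland fair bets if $n\ge4$. Two objects may play any number of matches throughout.

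***JEL* classification number:** D71

***AMS* classification number:** 15A06, 91B14

## 1 Introduction

Paired comparisons often arrive in batches, such as the seasons of a league or the ballots of different districts. Consistency (Young, 1974) asks that an order of two objects found in two batches should survive when they are merged. Csató (2015) proved that, together with neutrality and symmetry, it makes the relative ranking of two objects independent of all matches between the others. He also gave counterexamples to consistency for every method he examined except the score.

Some additivity must therefore be given up if the strength of the opponents is to count. This paper determines how much, in the following sense. Add copies of a tournament $T'$ to a tournament $T$ one by one, and count how often two given objects exchange places in the sequence $T,\ T+T',\ T+2T',\dots$ We call the worst case on $n$ objects, with no limit on the number of matches, the *reversal number* of the method. It is at most one under consistency.

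The role of the opponents is expressed by self-consistency (Chebotarev and Shamis, 1997): an object with no worse results against no weaker opponents cannot be ranked lower, and any strict advantage puts it higher. The findings are as follows.

- **Self-consistent methods:** for $n\ge5$, each has reversal number at least $n-1$. One pair of tournaments works for all of them, and no other axiom is assumed (Theorem 2).
- **Least squares and generalized row sum with a fixed parameter:** the reversal number is at most $n-1$. For $n\ge5$ they are thus optimal among all self-consistent methods (Corollary 1).
- **Maximum likelihood:** the reversal number lies between $n^{(1/4-o(1))n}$ and $n^{n-1}$. The lower bound holds even if the two tournaments have proportional schedules, where least squares gives at most one reversal (Theorem 1).
- **Fair bets and dual fair bets:** the reversal number is $n-1$, and it is attained by round-robin tournaments (Proposition 2).
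- **Copeland fair bets:** the reversal number is $2n-2$ for $n\ge4$ (Proposition 3).

The closest earlier result is Csató (2019b, Theorem 4.1). It gives two tournaments on four objects such that every self-consistent method ties a certain pair in both, but not in their sum. González-Díaz et al. (2014) and Csató (2015) exhibit single violations of additivity for particular methods. Sequences of the form $T+kT'$ appear in the Archimedean axiom of Smith (1973) and in Chèze and Fieux (2025), where their behaviour for large $k$ is at issue. We know of no earlier bound on the number of reversals along them.

Section 2 fixes the model. Section 3 defines the reversal number and studies the individual methods. Section 4 proves the bound for all self-consistent methods, and Section 5 collects the results.

## 2 Preliminaries

The framework is that of Csató (2015).

### 2.1 Notations

Let $N=\{X_1,\dots,X_n\}$, $n\ge2$, be the set of objects. A *ranking problem* is given by a nonnegative *tournament matrix* $T$ with zero diagonal and integer sums $t_{ij}+t_{ji}$, where $t_{ij}$ is the total scored by $X_i$ against $X_j$. Equivalently, it is a pair $(A,M)$, where $A=T-T^\top$ is the *results matrix* and $M=T+T^\top$ is the *matches matrix*.

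Write $d_i=\sum_jm_{ij}$, $m=\max_{i,j}m_{ij}$ and $L=\operatorname{diag}(d_1,\dots,d_n)-M$. Let $\mathbf e$ be the vector of ones, and put $K=\mathbf e\mathbf e^\top-I$.

A problem is *balanced* if all $d_i$ are equal, and *round-robin* if $M$ is a multiple of $K$. It is *connected* if the graph of the positive entries of $M$ is connected. It is *irreducible* if the digraph of the positive entries of $T$ is strongly connected.

A *ranking method* $f$ assigns a rating vector in $\mathbb R^n$ to each problem in its domain, a higher rating being better. Domains are assumed to be closed under addition and to contain every problem with $t_{ij}>0$ for all $i\ne j$.

### 2.2 Ranking methods

**Definition 1.** *Score*: $\mathbf s=A\mathbf e$.

**Definition 2.** *Generalized row sum* (Chebotarev, 1994): the solution $\mathbf x$ of $(I+\varepsilon L)\mathbf x=(1+\varepsilon mn)\mathbf s$. The parameter $\varepsilon>0$ is fixed in this paper.

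**Definition 3.** *Least squares*: for a connected problem, the solution $\mathbf q$ of $L\mathbf q=\mathbf s$ and $\mathbf e^\top\mathbf q=0$.

**Definition 4.** *Fair bets* (Daniels, 1969; Moon and Pullman, 1970): for an irreducible problem, $\mathbf{fb}(T)$ is the unique $\mathbf v$ with $\mathbf e^\top\mathbf v=1$ and
$$\sum_jt_{ij}v_j=v_i\sum_jt_{ji}\qquad\text{for all }i.\tag{1}$$
*Dual fair bets* is $\mathbf{dfb}(T)=-\mathbf{fb}(T^\top)$. *Copeland fair bets* (Csató, 2015) is $\mathbf{Cfb}=\mathbf{fb}+\mathbf{dfb}$.

**Definition 5.** *Maximum likelihood*: for an irreducible problem, the solution $\boldsymbol\theta$ of $\theta_1=0$ and
$$\sum_jm_{ij}\tanh(\theta_i-\theta_j)=s_i\qquad\text{for }i=2,\dots,n.\tag{2}$$

These are the likelihood equations of the Bradley–Terry model with strengths $\exp(2\theta_i)$. The equation for $i=1$ follows from the others. The solution exists and is unique (Zermelo, 1929; Ford, 1957).

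Definitions 4 and 5 make sense without the integrality of $M$, and their ratings do not change if $T$ is multiplied by a positive number.

### 2.3 Two axioms

**Definition 6.** *Consistency* ($CS$) (Young, 1974): if $f_i\ge f_j$ holds in both $T$ and $T'$, then it holds in $T+T'$, and it is strict there if it is strict in $T$ or $T'$.

For the second axiom we use the formulation of Csató (2019a). A *decomposition into rounds* writes $(A,M)$ as a sum of $m$ ranking problems $(A^{(r)},M^{(r)})$ in which any two objects meet at most once.

Given $\mathbf x\in\mathbb R^n$, say that $X_i$ *dominates* $X_j$ if there is such a decomposition and, in each round $r$, a bijection $g$ from the opponents of $X_i$ to those of $X_j$ with
$$a^{(r)}_{i\ell}\ge a^{(r)}_{j\,g(\ell)}\quad\text{and}\quad x_\ell\ge x_{g(\ell)}\qquad\text{for every opponent }X_\ell\text{ of }X_i.\tag{3}$$
The dominance is *strict* if at least one of these inequalities is strict.

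**Definition 7.** *Self-consistency* ($SC$) (Chebotarev and Shamis, 1997): a vector $\mathbf x$ is self-consistent for $(A,M)$ if $x_i\ge x_j$ whenever $X_i$ dominates $X_j$, and $x_i>x_j$ whenever the dominance is strict. A method is self-consistent if all its rating vectors are.

*Remark 1.* If $\mathbf x$ is self-consistent for $(A,M)$, then $-\mathbf x$ is self-consistent for $(-A,M)$. To see this, invert the bijections.

The next fact is known (Chebotarev and Shamis, 1998, 1999).

**Lemma 1.** *Generalized row sum, least squares and maximum likelihood satisfy $SC$.*

*Proof.* Each rating vector solves equations $s_i=\alpha x_i+\sum_\ell m_{i\ell}\,\varphi(x_i-x_\ell)$ with $\varphi$ strictly increasing. Here either $\alpha>0$, or $\alpha=0$ and all $d_i$ are positive.

Let $X_i$ dominate $X_j$, and suppose that $x_i\le x_j$. Then $s_i\ge s_j$, while the right-hand side for $i$ is termwise at most that for $j$. Equality must hold everywhere, so $x_i=x_j$ and the dominance is not strict. ∎

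## 3 A measure of additivity

This section introduces the reversal number and bounds it for the methods above.

### 3.1 The reversal number

**Definition 8.** *Reversal number*: two problems $T,T'$ in the domain of $f$ *produce $r$ reversals* if there are objects $X_i,X_j$ and integers $0\le k_0<\dots<k_r$ such that
$$(-1)^h\left[f_i(T+k_hT')-f_j(T+k_hT')\right]>0\qquad\text{for }h=0,\dots,r.$$
The supremum of such $r$ over problems with $n$ objects is denoted by $\rho_n(f)$.

Only changes between strict orders are counted, so accidental ties play no role.

**Lemma 2.** *$CS$ implies $\rho_n(f)\le1$.*

*Proof.* Name the two objects so that $f_i(T')\ge f_j(T')$. If $f_i>f_j$ in $T+kT'$, then $CS$ gives the same in all later terms. ∎

The score is consistent, and the choice $A'=-A$ shows that its reversal number is exactly one.

**Proposition 1.** *The reversal number is at most $n-1$ for generalized row sum, least squares, fair bets and dual fair bets. It is at most $2n-2$ for Copeland fair bets.*

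*Proof.* It suffices to write $f_i-f_j$ in $T+kT'$ as a positive quantity times a polynomial in $k$ of at most the stated degree.

The matrices $I+\varepsilon L$ and, for connected problems, $L$ act as positive definite operators on the $(n-1)$-dimensional space $\mathbf e^\perp$. This space contains $\mathbf s$, $\mathbf x$ and $\mathbf q$. The operators and $\mathbf s$ are affine in $k$, so Cramer's rule gives numerators of degree at most $n-1$. The determinants and the factor $1+\varepsilon mn$ are positive.

By the matrix-tree theorem, $fb_i=P_i/\sum_\ell P_\ell$, where $P_i>0$ is the minor of $\operatorname{diag}(T^\top\mathbf e)-T$ obtained by deleting row and column $i$. It has degree at most $n-1$ in $k$, and the same applies to $T^\top$. Adding the two fractions gives a numerator of degree at most $2n-2$ for Copeland fair bets. ∎

*Remark 2.* If $M=cM'$, then $\mathbf q(T+kT')=[c\,\mathbf q(T)+k\,\mathbf q(T')]/(c+k)$, so least squares gives at most one reversal. This is essentially the result consistency of Csató (2015).

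### 3.2 Fair bets and its variants

Csató (2015, Section 3.3) showed that fair bets violates consistency on round-robin problems. In fact, this restriction of the domain does not lower its reversal number at all.

**Proposition 2.** *Fair bets and dual fair bets have reversal number $n-1$, attained by round-robin problems.*

*Proof.* Let $\mathbf b_0=\mathbf e$. For $1\le h\le n-1$, let
$$\mathbf b_h=(0,\dots,0,\,n-h,\,-1,\dots,-1)^\top,$$
with $n-h$ in position $h$. These vectors are orthogonal. The span $W_h$ of $\mathbf b_0,\dots,\mathbf b_h$ consists of the vectors that are constant on positions $h+1,\dots,n$.

**Example 1.** For a large integer $B$, put $\mu_h=2h-1-2k$ and
$$M(k)=(k+1)BK,\qquad A(k)=\sum_{h=1}^{n-1}\mu_h\left(\mathbf b_h\mathbf b_{h-1}^\top-\mathbf b_{h-1}\mathbf b_h^\top\right).$$
This sequence has the form $T+kT'$ with irreducible round-robin problems $T,T'$.

Fix $k\in\{0,\dots,n-1\}$. Write $C=A+\operatorname{diag}(\mathbf s)$ and $\delta=1/[(k+1)B]$. Equations (1) become $n\mathbf v=\mathbf e+\delta C\mathbf v$. For large $B$, therefore,
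$$\mathbf v=\sum_{h\ge0}\delta^hn^{-h-1}C^h\mathbf e.$$

We have $\mathbf s=n\mu_1\mathbf b_1$ and $C\mathbf e=2\mathbf s$. Moreover, $\operatorname{diag}(\mathbf s)$ maps $W_h$ into itself for $h\ge1$. Hence $C\mathbf b_{h-1}\in c_h\mu_h\mathbf b_h+W_{h-1}$ with $c_h>0$. By induction,
$$C^h\mathbf e\in(c_1\mu_1)\cdots(c_h\mu_h)\,\mathbf b_h+W_{h-1}\qquad(1\le h\le n-1).$$
It follows that
$$v_{n-1}-v_n=\mathbf b_{n-1}^\top\mathbf v=c\,\delta^{n-1}\mu_1\cdots\mu_{n-1}+O(\delta^n)$$
with $c>0$. Exactly $k$ of the $\mu_h$ are negative, so the sign is $(-1)^k$ for large $B$. Transposition gives the result for dual fair bets, and Proposition 1 gives the upper bound. ∎

Copeland fair bets was introduced to treat wins and losses symmetrically. This correction doubles the reversal number.

**Proposition 3.** *If $n\ge4$, Copeland fair bets has reversal number $2n-2$.*

*Proof.* We perturb a sequence in which $X_1$ and $X_2$ are indistinguishable, and show that the first-order effect can have any numerator of degree at most $2n-2$. All polynomials are in the variable $k$, and $\ell$ runs over $3,\dots,n$.

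**Example 2.** Let $q_\ell=k+\ell$, $p_\ell=\omega(k+n+\ell)$ and $\tau=k+\tau_0$, with integers $\omega\ge2$ and $\tau_0\ge1$. For polynomials $\alpha_\ell,\beta_\ell,\gamma$ of degree at most one and a small $\delta>0$, put
$$t_{1\ell}=q_\ell+\delta\alpha_\ell,\qquad t_{\ell1}=p_\ell+\delta\beta_\ell,\qquad t_{12}=\tau+\delta\gamma,$$
$$t_{2\ell}=q_\ell,\qquad t_{\ell2}=p_\ell,\qquad t_{21}=\tau.$$
All other entries are zero.

Subtracting the equations (1) of $X_1$ and $X_2$ gives
$$\Big(2\tau+\sum p_\ell\Big)(v_1-v_2)=\delta\Big[2\gamma v_2+\sum(\alpha_\ell v_\ell-\beta_\ell v_1)\Big].$$
At $\delta=0$ we have $v_1=v_2=1/V$ and $v_\ell=v_1p_\ell/q_\ell$, where $V=2+\sum p_\ell/q_\ell$. The transposed matrix is treated in the same way, with $W=2+\sum q_\ell/p_\ell$.

Put $p=\prod p_\ell$, $q=\prod q_\ell$ and $g_\ell=\alpha_\ell p_\ell-\beta_\ell q_\ell$. Then
$$\lim_{\delta\to0}\frac{Cfb_1-Cfb_2}{\delta}=\frac YP+\frac ZQ,\tag{4}$$
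where
$$Y=q\Big(2\gamma+\sum\frac{g_\ell}{q_\ell}\Big),\qquad P=\Big(2\tau+\sum p_\ell\Big)Vq,$$
$$Z=p\Big(2\gamma+\sum\frac{g_\ell}{p_\ell}\Big),\qquad Q=\Big(2\tau+\sum q_\ell\Big)Wp.$$
The polynomials $P$ and $Q$ have degree exactly $n-1$ and are positive for $k\ge0$.

*Step 1: $P$ and $Q$ can be made coprime.* Write $V=2+\omega R$ and $W=2+S/\omega$, so that $R$ and $S$ do not depend on $\omega$. The polynomial $Vq$ does not vanish at a root of $q$, and $Wp$ does not vanish at a root of $p$. A common complex root of the two therefore satisfies $R=-2/\omega$ and $RS=4$.

For $k\ge0$, the Cauchy–Schwarz inequality gives $RS>(n-2)^2\ge4$. Thus $RS=4$ has finitely many solutions, and only finitely many values of $\omega$ are excluded. Fix any other value.

As $\tau_0\to\infty$, the roots of $2\tau+\sum p_\ell$ and $2\tau+\sum q_\ell$ tend to $-\infty$ at different rates. So $P$ and $Q$ are coprime for large $\tau_0$.

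*Step 2: $(Y,Z)$ can be any pair $(Y^*,Z^*)$ of polynomials of degree at most $n-1$.* Since $p_\ell$ and $q_\ell$ are linearly independent, $g_\ell$ can be any polynomial of degree at most two. The roots of $pq$ are distinct. Hence we may choose the values of each $g_\ell$ at the roots of $q_\ell$ and $p_\ell$ so that
$$Y^*-Y=yq,\qquad Z^*-Z=zp$$
for some polynomials $y,z$ of degree at most one.

Now add $c_\ell p_\ell q_\ell$ to $g_\ell$ and $\gamma'$ to $\gamma$. This increases $Y/q$ by $2\gamma'+\sum c_\ell p_\ell$ and $Z/p$ by $2\gamma'+\sum c_\ell q_\ell$. The polynomials $p_3-q_3$ and $p_4-q_4$ are linearly independent, so the constants can be chosen with $\sum c_\ell(p_\ell-q_\ell)=y-z$. Taking $2\gamma'=y-\sum c_\ell p_\ell$ removes both errors.

*Step 3: choice of the numerator.* By Step 1, the kernel of the map $(Y,Z)\mapsto YQ+ZP$ on this $2n$-dimensional space is spanned by $(P,-Q)$. Its image is therefore the whole space of polynomials of degree at most $2n-2$. Choose $\alpha_\ell,\beta_\ell,\gamma$ so that
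$$YQ+ZP=\prod_{h=1}^{2n-2}(2h-1-2k).$$
This is a linear system with rational data, so their coefficients can be taken rational.

By (4), for a small rational $\delta>0$ the difference $Cfb_1-Cfb_2$ has sign $(-1)^k$ at $k=0,\dots,2n-2$. For small $\delta$, every nonzero entry of Example 2 has two positive coefficients. Clearing denominators gives irreducible problems $T,T'$ with $2n-2$ reversals. Proposition 1 gives the upper bound. ∎

### 3.3 Maximum likelihood

Maximum likelihood is among the best performers in the axiomatic comparison of González-Díaz et al. (2014). Its reversal number, however, grows faster than exponentially.

**Theorem 1.** *The reversal number of maximum likelihood is at most $n^{n-1}$. For every odd $\nu$ with $3\le\nu\le n-4$, it is at least $\nu^{\lfloor(n-\nu)/4\rfloor}$, even if $M$ is required to be a multiple of $M'$. In particular, it is at least $n^{(1/4-o(1))n}$.*

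The lower bound composes oscillating functions, an idea familiar from depth separations for neural networks (Telgarsky, 2016).

*Proof. Upper bound.* Treat $k$ as a real variable and put $\pi_\ell=\exp(2\theta_\ell)$, so that $\pi_1=1$. After denominators are cleared, (2) consists of $n-1$ polynomial equations of total degree at most $n$ in $\pi_2,\dots,\pi_n,k$.

For $k\ge0$, the Jacobian of (2) in $\theta_2,\dots,\theta_n$ is a reduced Laplacian of a connected graph with positive weights, so it is nonsingular. Hence the ratings are analytic in $k$. Near each point of this curve, the complex solutions of the equations form the graph of its holomorphic extension.

If $X_i$ and $X_j$ are reversed $r\ge1$ times, then $\pi_i-\pi_j$ has at least $r$ positive zeros and is not identically zero. Each zero gives an isolated complex solution of the system extended by the linear equation $\pi_i=\pi_j$. By Bézout's inequality, $n$ polynomial equations in $n$ unknowns have at most as many isolated solutions as the product of their degrees (Fulton, 1998, Section 12.3). Thus $r\le n^{n-1}$.

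*Lower bound, Step 1: ratings can be defined one after another.* For each $i\ge2$, take weights $w_{ij}\ge0$ for $j<i$, not all zero, and a number $r_i\in(-1,1)$. We allow $r_i\ne0$ only if $w_{i1}=1$ and the other weights of $X_i$ vanish. Define the *limit ratings* recursively by $z_1=0$ and
$$\sum_{j<i}w_{ij}\tanh(z_i-z_j)=r_i.\tag{5}$$

For $\eta>0$ and $j<i$, put $m_{ij}=\eta^iw_{ij}$ and $a_{ij}=r_im_{ij}$. The corresponding tournament matrix is irreducible. Divide the $i$th equation of (2) by $\eta^i$. At $\eta=0$ the system becomes (5), whose Jacobian is triangular with a positive diagonal. The implicit function theorem and uniqueness give $\boldsymbol\theta\to\mathbf z$ as $\eta\to0$.

*Step 2: the first objects.* Write $\nu=2J+1$ and $c_j=\operatorname{artanh}(j/(J+1))$ for $j=0,\dots,J$. Using matches against $X_1$, create objects with limit ratings $\pm c_1,\dots,\pm c_J$. Together with $X_1$, these are the $\nu$ *anchors*. Put
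$$\psi_j(\xi)=\tanh(\xi-c_j)+\tanh(\xi+c_j)=\frac{2\sinh2\xi}{\cosh2\xi+\cosh2c_j}.$$
Each $\psi_j$ is odd and increasing. For any $0<\xi_0<\dots<\xi_J$, the matrix $(\psi_j(\xi_h))$ is a Cauchy matrix with rescaled rows, so it is nonsingular.

Create two more objects with $r_i=\pm t$, where $t\in[-1/2,1/2]$ is a parameter. Put $y=\operatorname{artanh}t$ and $y'=0$. Objects with limit ratings $\pm y$ and $\pm y'$ are now available, and $y-y'$ has opposite signs at $t=\pm1/2$.

*Step 3: four objects multiply the number of sign changes by $\nu$.* Suppose that limit ratings $\pm y,\pm y'$ are available and continuous in $t$, and that $y-y'$ has alternating signs at $t_0<\dots<t_r$.

For numbers $|\omega_j|<1$ to be chosen, let $\Psi=\sum_j\psi_j$ and $\Omega=\sum_j\omega_j\psi_j$. Define $u$ and $u'$ by
$$\tanh(u-y)+\tanh(u+y')+\Psi(u)=0,$$
$$\tanh(u'-y)+\tanh(u'+y')+\Psi(u')+\Omega(u')=0.$$
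Both equations have the form (5). The opponents are the anchors and the objects rated $y$ and $-y'$. Using the objects rated $-y$ and $y'$ instead gives the limit ratings $-u$ and $-u'$.

The left-hand sides are increasing in the unknown. Evaluating the first at $0$ and the second at $u$ shows that
$$\operatorname{sign}u=\operatorname{sign}(y-y'),\qquad\operatorname{sign}(u-u')=\operatorname{sign}\Omega(u).$$

The function $u$ does not depend on the $\omega_j$. Choose $0<\xi_0<\dots<\xi_J<\min_h|u(t_h)|$. By Step 2, there are small rational $\omega_j$ with $(-1)^h\Omega(\xi_h)>0$ for all $h$. Since $\Omega$ is odd, it has alternating signs at the $\nu+1$ points
$$-\xi_J<\dots<-\xi_0<\xi_0<\dots<\xi_J.$$
On each interval $(t_{h-1},t_h)$, the function $u$ visits these points in this order or its reverse. Hence $u-u'$ changes sign at least $\nu r$ times.

*Step 4: conclusion.* Apply Step 3 successively $D=\lfloor(n-\nu)/4\rfloor$ times, omitting $-u$ and $-u'$ the last time. This uses $\nu+4D$ objects. Each remaining object draws against $X_1$.

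By continuity, the difference of the last two limit ratings $u,u'$ has alternating signs at $\nu^D+1$ rational points of $(-1/2,1/2)$. By Step 1, the same holds for maximum likelihood if $\eta$ is a small positive rational.

The resulting matrix $T(t)$ is affine in $t$ with rational coefficients, and its matches matrix does not depend on $t$. At the chosen points it is proportional to $T(-1/2)+\kappa_hT(1/2)$, with increasing positive rationals $\kappa_h$. Take positive integers $B,c$ such that $BT(\pm1/2)$ and all $c\kappa_h$ are integral. Then $T=cB\,T(-1/2)$, $T'=B\,T(1/2)$ and $k_h=c\kappa_h$ give $\nu^D$ reversals, with $M=cM'$.

The last assertion follows by taking $\nu\sim n/\log n$. ∎

## 4 Additivity and self-consistency

The arguments so far relied on the equations of particular methods. This section shows that, for $n\ge5$, self-consistency alone forces $n-1$ reversals.

### 4.1 Comparing two objects

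For a symmetric matrix $G$, let $\Delta_{ij}(G)$ be the vector with entries $g_{i\ell}-g_{j\ell}$, $\ell\ne i,j$. Thus $\Delta_{ij}(M)$ records how the opponents of $X_i$ and $X_j$ differ.

**Lemma 3.** *Let $\mathbf x$ be self-consistent for a balanced problem $(A,M)$ with integer $A$. Let $i\ne j$ satisfy $a_{ij}\ge0$ and $a_{i\ell}\ge a_{j\ell}$ for all $\ell\ne i,j$. Let $P$ and $Q$ be the sets on which $\Delta_{ij}(M)$ is positive and negative, and let $D$ be the sum of its positive entries. Assume that every off-diagonal entry of $M$ is at least $D$ and at least the largest entry of $A$.*

*(a) If $P\ne\emptyset$ and $x_p>x_q$ for all $p\in P$, $q\in Q$, then $x_i>x_j$.*

*(b) If $x_i$ is a smallest and $x_j$ a largest rating, then $\mathbf x$ is constant and $a_{ij}=0$.*

*Proof.* As the problem is balanced, the negative entries of $\Delta_{ij}(M)$ sum to $-D$. List $P$ as $p_1,\dots,p_D$ and $Q$ as $q_1,\dots,q_D$, with each $\ell$ repeated $|m_{i\ell}-m_{j\ell}|$ times.

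An integer result $a$ will be split into $|a|$ wins or losses, completed by draws and arranged in decreasing order. Decompose the problem into $m$ rounds as follows.

- In round $r\le D$, object $X_i$ draws with $X_{p_r}$, and $X_j$ draws with $X_{q_r}$.
- Each $X_\ell$ with $\ell\ne i,j$ meets both $X_i$ and $X_j$ in $\min(m_{i\ell},m_{j\ell})$ rounds in which it has no such draw. There are enough rounds because $\max(m_{i\ell},m_{j\ell})\le m$. The results $a_{i\ell}$ and $a_{j\ell}$ are split over these rounds, so $X_i$ does at least as well as $X_j$ in each.
- Objects $X_i$ and $X_j$ meet in the first $m_{ij}\ge D$ rounds, and $X_i$ loses none of these matches.

The other matches are placed arbitrarily. In every round, map the common opponents of $X_i$ and $X_j$ to themselves.

For (a), suppose that $x_j\ge x_i$. Complete the bijections by $j\mapsto i$ and $p_r\mapsto q_r$. Then $X_i$ strictly dominates $X_j$, a contradiction.

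For (b), complete them by $j\mapsto q_r$ and $p_r\mapsto i$ in rounds $r\le D$, and by $j\mapsto i$ in the other rounds where the two meet. Then $X_i$ dominates $X_j$, so $x_i\ge x_j$ and $\mathbf x$ is constant. The dominance cannot be strict, hence $a_{ij}=0$. ∎

### 4.2 The lower bound

**Theorem 2.** *For every $n\ge5$ there are balanced problems $T,T'$, with all off-diagonal entries positive, such that every self-consistent method $f$ satisfies*
$$(-1)^k\left[f_1(T+kT')-f_2(T+kT')\right]>0\qquad\text{for }k=0,1,\dots,n-1.$$

The proof builds a chain of $n-1$ comparisons between groups of objects. The results decide the first one. Each later comparison is decided by the previous one through a difference in opponents, and each added copy of $T'$ inverts one link of the chain.

Passing a forced inequality from one pair to another goes back to Chebotarev and Shamis (1999). The difficulty with a long chain is that a match affects both participants, so later links could disturb earlier ones. Property (iii) below prevents this. Splitting one group at each of $n-1$ stages is analogous to the slowest runs of colour refinement (Kiefer and McKay, 2020).

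*Proof.* Table 1 defines index sets $U_h,V_h$ for $2\le h\le n$, and symmetric $n\times n$ matrices $G_h$ for $2\le h\le n-1$. Entries not determined by the table are zero.

**Table 1.** The links of the chain. In the last column, $i\in U_h$ and $j\in V_h$.

| $h$ | $U_h$ | $V_h$ | Entries of $G_h$ | Nonzero entries of $\Delta_{ij}(G_h)$ |
|---|---|---|---|---|
| $2$ | $\{1\}$ | $\{2\}$ | $g_{14}=g_{25}=1$; $g_{15}=g_{24}=-1$ | $2$ at $4$; $-2$ at $5$ |
| $3$ | $\{4\}$ | $\{5\}$ | $g_{34}=2$; $g_{35}=-2$; $g_{14}=g_{24}=-1$; $g_{15}=g_{25}=1$ | $4$ at $3$; $-2$ at $1,2$ |
| $4$ | $\{3\}$ | $\{1,2\}$ | $g_{12}=4$; $g_{13}=g_{23}=-2$; $g_{34}=g_{35}=2$; $g_{14}=g_{15}=g_{24}=g_{25}=-1$ | $3$ at $4,5$; $-6$ on $V_4\setminus\{j\}$ |
| $5$ | $\{4,5\}$ | $\{1,2,3\}$ | $g_{12}=g_{13}=g_{23}=1$; $g_{45}=-3$; $g_{46}=g_{56}=3$; $g_{16}=g_{26}=g_{36}=-2$ | $5$ at $6$; $-3$ on $U_5\setminus\{i\}$; $-1$ on $V_5\setminus\{j\}$ |
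| $\ge6$ | $\{h\}$ | $\{1,\dots,h-1\}$ | $g_{h,h+1}=(h-1)(h-2)$; $g_{\ell h}=g_{\ell,h+1}=2-h$ and $g_{\ell\ell'}=2$ for distinct $\ell,\ell'<h$ | $h(h-2)$ at $h+1$; $-h$ on $V_h\setminus\{j\}$ |

Let $H$ be the zero matrix if $n\ge6$. For $n=5$, let
$$H=\begin{pmatrix}0&1&1&-1&-1\\1&0&1&-1&-1\\1&1&0&-1&-1\\-1&-1&-1&0&3\\-1&-1&-1&3&0\end{pmatrix}.$$

All these matrices have zero diagonal and zero row sums. For $2\le h\le n-1$, $i\in U_h$ and $j\in V_h$, they have three further properties.

(i) $\Delta_{ij}(G_h)$ is positive on $U_{h+1}$, negative on the nonempty set $V_{h+1}\setminus\{i,j\}$, and zero elsewhere. This is the last column of the table.

(ii) $\Delta_{ij}$ vanishes on $K$, on $H$, and on $G_{h'}$ for $h'>h$. Indeed, these matrices do not change when $i$ and $j$ are exchanged.

(iii) For $h'<h$, the vector $\Delta_{ij}(G_{h'})$ vanishes wherever $\Delta_{ij}(G_h)$ does. Here $h\ge3$, so $\Delta_{ij}(G_h)$ is nonzero at every index $\ell\ne i,j$ up to $\max(h+1,5)$, and $G_{h'}$ involves no larger index.

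**Example 3.** Let $\mathbf y$ be the indicator vector of $U_n$, and let $\lambda_h=2h-3-2k$ for $2\le h\le n$. For a large integer $B$, put
$$A(k)=\lambda_n\left(\mathbf y\mathbf e^\top-\mathbf e\mathbf y^\top\right),$$
$$M(k)=(k+1)\left(B^{n-1}K+B^{n-2}H\right)+\sum_{h=2}^{n-1}\lambda_hB^{h-2}G_h.$$

Both matrices are affine in $k$. For large $B$, the multiple of $K$ dominates both the constant term and the coefficient of $k$. The sequence is therefore $T+kT'$ for balanced problems $T,T'$ with positive off-diagonal entries.

Fix $k\in\{0,\dots,n-1\}$, so that $1\le|\lambda_h|<2n$. Every $\Delta_{ij}(M(k))$ is $O(B^{n-2})$, while the off-diagonal entries of $M(k)$ are of order $B^{n-1}$. Thus the size assumption of Lemma 3 holds for all pairs if $B$ is large. By (ii) and (iii), we may also assume that, entry by entry,
$$\operatorname{sign}\Delta_{ij}(M(k))=\operatorname{sign}\lambda_h\cdot\operatorname{sign}\Delta_{ij}(G_h)\qquad(h<n,\ i\in U_h,\ j\in V_h).\tag{6}$$
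If $n=5$, $i\in U_5$ and $j\in V_5$, then $\Delta_{ij}(H)$ has no zero entry, so we may assume that $\Delta_{ij}(M(k))$ has the same signs. These are finitely many conditions on $B$, and none involves $f$.

Let $\mathbf x=f(T+kT')$ and $\sigma_h=\operatorname{sign}(\lambda_h\lambda_{h+1}\cdots\lambda_n)$. We prove by downward induction on $h$ that
$$\sigma_h(x_i-x_j)>0\qquad\text{for all }i\in U_h,\ j\in V_h.\tag{7}$$

*The case $h=n$.* By Remark 1, we may assume that the coefficient $\lambda_n$ in the results matrix is positive. Since
$$a_{i\ell}-a_{j\ell}=a_{ij}=\lambda_n(y_i-y_j),$$
Lemma 3 applies to every pair with $j\in V_n$.

Suppose that some $j\in V_n$ has a largest rating. If $\mathbf x$ is not constant, Lemma 3(b) fails for an $i$ with a smallest rating. If $\mathbf x$ is constant, it fails for $i\in U_n$, because $a_{ij}>0$. Hence the largest rating is attained only in $U_n$. This proves (7) for $n\ge6$, where $U_n$ is a singleton.

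For $n=5$, write $U_5=\{u,i\}$, where $u$ has a largest rating. Then $X_u$ is strictly above every object of $V_5$. For $j\in V_5$, the signs of $\Delta_{ij}(H)$ give $P=\{u\}$ and $Q=V_5\setminus\{j\}$. Lemma 3(a) yields $x_i>x_j$.

*The case $h<n$.* Let $i\in U_h$ and $j\in V_h$. Then $y_i=y_j$, so Lemma 3 applies to both $(i,j)$ and $(j,i)$. By (i) and (6), the sets $(P,Q)$ of the pair $(i,j)$ are $(U_{h+1},\,V_{h+1}\setminus\{i,j\})$ if $\lambda_h>0$, and they are exchanged if $\lambda_h<0$.

By the induction hypothesis, all of $P$ is strictly above all of $Q$ if $\sigma_h=1$, and strictly below if $\sigma_h=-1$. Apply Lemma 3(a) to $(i,j)$ in the first case and to $(j,i)$ in the second. This proves (7).

Finally, $\lambda_h<0$ exactly when $h\le k+1$, so $\sigma_2=(-1)^k$. The case $h=2$ of (7) is the assertion. ∎

**Corollary 1.** *For $n\ge5$, the smallest reversal number of a self-consistent method is $n-1$. It is attained by least squares and by generalized row sum with any fixed $\varepsilon>0$.*

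*Proof.* Combine Theorem 2 with Lemma 1 and Proposition 1. ∎

The score compares two objects by the sign of a linear function of $T$. Least squares uses a polynomial of degree $n-1$, and this degree is necessary.

**Corollary 2.** *Let $n\ge5$ and let $f$ be self-consistent. If $f_1-f_2$ always has the sign of a fixed polynomial in the entries of $T$, then this polynomial has degree at least $n-1$.*

*Proof.* Its restriction to the line $T+kT'$ of Theorem 2 changes sign $n-1$ times. ∎

*Remark 3.* On round-robin problems, least squares and generalized row sum are consistent (Csató, 2015, Section 3.3). In Example 3, the ratio of any two off-diagonal entries of $M$ tends to one as $B\to\infty$, and likewise for $M'$. An arbitrarily small relative departure from round-robin schedules therefore suffices to force all $n-1$ reversals.

### 4.3 Three or four objects

The condition $n\ge5$ cannot be dropped from Theorem 2.

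**Proposition 4.** *For $n\in\{3,4\}$, some self-consistent method has reversal number at most $n-2$.*

*Proof.* If $X_i$ dominates $X_j$, then $d_i=d_j$ and $s_i\ge s_j$. The total slack in the inequalities (3) is
$$E=s_i-s_j+(M\mathbf x)_i-(M\mathbf x)_j.$$
For self-consistency it suffices to show that dominance and $x_i\le x_j$ imply $x_i=x_j$ and $E=0$.

For $n=3$, take $\mathbf x=\mathbf s$. Then $x_i=x_j$. The two objects meet the third equally often, so $E=0$.

For $n=4$, replace each $m_{ij}$ by $\bar m_{ij}=(m_{ij}+m_{pq})/2$, where $\{p,q\}$ is the complementary pair. The new matrix has a constant row sum $\bar d$. Let $\bar L$ be its Laplacian, and take $\mathbf x=(I+\bar L)^{-1}\mathbf s$.

The vectors $(1,1,-1,-1)$, $(1,-1,1,-1)$ and $(1,-1,-1,1)$ are always eigenvectors of $\bar L$, and one of them has equal coordinates $i$ and $j$. Along $T+kT'$, the difference $x_i-x_j$ is therefore a sum of two ratios of affine functions with positive denominators. It changes sign at most twice.

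Now let $X_i$ dominate $X_j$, with $x_i\le x_j$. Name the other two objects so that $v=m_{ip}-m_{jp}=m_{jq}-m_{iq}\ge0$. Then $v=\bar m_{ip}-\bar m_{jp}\le\bar d$, and the defining equations give
$$(1+\bar d+\bar m_{ij})(x_i-x_j)=s_i-s_j+v(x_p-x_q).\tag{8}$$

Let $\varphi$ be continuous, constant on $[x_i,x_j]$, and of slope one elsewhere. Summing $\varphi$ over the ratings of the matched opponents gives $v[\varphi(x_p)-\varphi(x_q)]\ge0$. Hence $v(x_p-x_q)\ge\bar d(x_i-x_j)$.

Now (8) yields $(1+\bar m_{ij})(x_i-x_j)\ge0$, so $x_i=x_j$. The right-hand side of (8) then equals $E$, and thus $E=0$. ∎

## 5 Conclusions

**Table 2.** Reversal numbers for $n\ge5$

| Method | Reversal number | Problems used in the lower bound |
|---|---|---|
| Score | $1$ | round-robin |
| Any self-consistent method | at least $n-1$ | balanced, nearly round-robin |
| Least squares; generalized row sum with fixed $\varepsilon$ | $n-1$ | balanced, nearly round-robin |
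| Fair bets; dual fair bets | $n-1$ | round-robin |
| Copeland fair bets | $2n-2$ | irreducible |
| Maximum likelihood | between $n^{(1/4-o(1))n}$ and $n^{n-1}$ | proportional matches matrices |

Table 2 gives the exact reversal number of all six methods examined by Csató (2015), with the parameter of generalized row sum held fixed. For least squares and generalized row sum, the worst case is exactly what self-consistency imposes on every method. The reversal number also separates methods that consistency rejects alike: it is linear in $n$ for least squares and superexponential for maximum likelihood.

Two questions are left open. The examples use very many matches, so it remains to determine how the bounds change when the entries of $M$ and $M'$ are limited, for instance by a polynomial in $n$. The second is the constant in the exponent for maximum likelihood, which Theorem 1 places between $1/4$ and $1$.
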